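# An algorithm for bilevel optimization with randomly perturbed traffic equilibrium constraints: first-order local optimality in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bilevel optimization with Wardrop equilibrium constraints, the planner's objective has kinks where routes enter or leave use. Existing convergence rates either remove the kinks by regularization or certify only that some average of nearby gradients is small. We ask for a design at which no feasible direction decreases the objective at a rate larger than $\epsilon$. Approaching such a design is NP-hard in the worst case, even when $1/\epsilon$ is polynomial. We show that a small random perturbation of the data changes this. Consider $n$ routes, $d$ box-constrained design variables, a smooth upper-level objective, and smooth route costs that are strongly monotone in the route flows. If each route cost is shifted by independent uniform noise of width $\sigma$, a randomized projected gradient method solves the perturbed problem in this sense with probability $1-p$. For fixed smoothness and monotonicity constants, it takes $(2nd/\sigma\epsilon p)^{O(\log 2d)}$ steps, followed by a linearly convergent correction. Strict complementarity and constraint qualifications are not assumed. Merely monotone costs are covered when each route also receives a small random slope. The analysis shows that resampling the noise at several scales halves the degeneracy of the iterate from each scale to the next.

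## 1. Introduction.

Network design and congestion pricing lead to bilevel optimization with traffic equilibrium constraints (BOTEC). A planner chooses a design $y$, travelers settle into a Wardrop equilibrium $h^*(y)$, and the planner pays
$$F(y)=f(h^*(y),y).$$
This problem is nonconvex, so the usual goal is a design that no small change can improve at a significant rate.

Goyal and Lamperski [6] add an entropy term to the lower level and differentiate through mirror descent, an approach also taken by Li et al. [10]. They bound the mean squared stationarity residual by $O(K^{-1})+O(\lambda^D)$, for $K$ upper-level and $D$ lower-level iterations. The entropy term does more than simplify their analysis. It replaces the Wardrop equilibrium by a logit equilibrium (Fisk [3]), in which every route is used and $F$ is smooth. Their residual then measures the steepest feasible rate of descent. The question of this paper is whether the same quantity can be made small efficiently when routes may be unused and $F$ has kinks.

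The available rates for nonsmooth $F$ concern a weaker property. Masiha et al. [12] for congestion games, and Kornowski et al. [8] for linearly constrained bilevel programs, compute Goldstein stationary points. At such a point, some convex combination of nearby gradients is small. This does not exclude steep descent: the maximizer of $-|y|$ qualifies. For general Lipschitz functions, even approaching an approximate Clarke stationary point takes exponentially many queries (Kornowski and Shamir [9]).

The absence of descent directions is called Bouligand stationarity, or B-stationarity (Luo et al. [11]). Methods that target it include the active-set method of Fukushima and Tseng [4], which assumes a uniform linear independence condition, and the method of Nurkanović and Leyffer [13], which solves combinatorial subproblems. In the worst case, both checking and finding local optima of bilevel programs are NP-hard (Vicente et al. [18], Prokopyev and Ralphs [15]). Scholtes and Stöhr [16] proved that linear independence holds generically. However, there are exponentially many active sets, so a union bound gives only an exponentially small margin.

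We study the question in the smoothed model of Spielman and Teng [17]. The logit model suggests where to put the noise. There, each traveler has a private random error on each route cost, and averaging over travelers removes the kinks. Here, each route has a single random error shared by all travelers. The equilibrium remains a Wardrop equilibrium and $F$ remains nonsmooth.

### 1.1. Our contributions.

1. For smooth, strongly monotone route costs with uniform route-level noise and a box of designs, we compute an $\epsilon$-B-stationary point of the perturbed problem, to any precision and with high probability, in quasi-polynomial time (Theorem 1). The exponent is logarithmic in the number of design variables and does not depend on the network. To our knowledge, this is the first subexponential bound for this task that assumes no nondegeneracy.
2. We extend the result to all smooth monotone route costs, provided each route also receives a small random slope (Theorem 2).
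3. We show that the same task without noise is NP-hard (Proposition 1).

The main new tool is a way to prevent a local search from steering itself toward degenerate points. The algorithm makes its coarse moves using resampled copies of the fine digits of the noise. The true fine digits therefore remain random when they are needed.

Several ingredients come from earlier work. Keeping complementarity explicit while penalizing the other constraints appears in Jia et al. [7]. The link between projected gradient steps and B-stationarity is studied by Olikier and Waldspurger [14]. Limiting what an adaptive procedure learns about random data is a theme of Dwork et al. [1]. Our union bound uses the maximal-volume principle [5]. Rank arguments gave a quasi-polynomial smoothed bound for local max-cut in Etscheid and Röglin [2].

### 1.2. Outline.

Section 2 gives the model and assumptions. Section 3 presents the algorithm and its guarantees, and Section 4 applies them to routing problems. Section 5 contains the proofs, with supporting arguments in the appendices.

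## 2. Problem setup.

There are $\mathsf N$ populations and $n$ routes, and each route belongs to one population. Let $E\in\{0,1\}^{\mathsf N\times n}$ be the population–route incidence matrix. Route flows and designs lie in
$$\mathcal H=\{h\ge0:\ Eh=\mathbf 1\},\qquad \mathcal C=[0,1]^d .$$
Any other box can be rescaled to $\mathcal C$.

The route costs are $c(h,y)+z$, where $z\in\mathbb R^n$ is the perturbation. In a potential game $c=\nabla_hg$, but we do not need a potential. The problem is
$$\min_{y\in\mathcal C}\ F_z(y)=f(h_z(y),y),\tag{1a}$$
where the Wardrop equilibrium $h_z(y)\in\mathcal H$ satisfies
$$\langle c(h_z(y),y)+z,\ h-h_z(y)\rangle\ge0\qquad\forall h\in\mathcal H.\tag{1b}$$
The functions $f$ and $c$ are fixed first. Then $z$ is drawn uniformly from $[0,\sigma)^n$ and given to the algorithm.

**Definition 1.** A design $\bar y\in\mathcal C$ is *$\epsilon$-B-stationary* if
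$$\liminf_{\mathcal C\ni y\to\bar y}\ \frac{F_z(y)-F_z(\bar y)}{\|y-\bar y\|}\ \ge\ -\epsilon .$$

For differentiable $F_z$, this says $\operatorname{dist}(-\nabla F_z(\bar y),N_{\mathcal C}(\bar y))\le\epsilon$, which is the criterion of [6].

### 2.1. Assumptions.

Let $\mathcal K=\{h\ge0: Eh\le2\cdot\mathbf 1\}\times\mathcal C$. The functions $f$ and $c$ are continuously differentiable near $\mathcal K$. The following hold on $\mathcal K$ for known constants $L\ge1\ge\mu>0$.

**Assumption 1** (upper level).

- (U1) $|f|\le L$ and $\|\nabla f\|\le L$.
- (U2) $\nabla f$ is $L$-Lipschitz.

**Assumption 2** (lower level).

- (L1) $\|c\|\le L$ and $\|\nabla c\|\le L$, where $\nabla c$ is the Jacobian in $(h,y)$.
- (L2) $\nabla c$ is $L$-Lipschitz.
- (L3) $v^\top\nabla_hc\,v\ge\mu\|v\|^2$ for all $v\in\mathbb R^n$.

By (L3), the equilibrium $h_z(y)$ is unique.

### 2.2. Notation.

Norms are Euclidean for vectors and spectral for matrices. We write $[m]=\{1,\dots,m\}$, $a_+=\max\{a,0\}$, and $\circ$ for the entrywise product. The matrix $D_I$ consists of the columns of $D$ indexed by $I$. Throughout, $\sigma,\epsilon,p\in(0,1]$ and
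$$\Theta=\frac{2ndL}{\mu\sigma\epsilon p}.$$
Constants in $O(\cdot)$ are absolute. We use exact real arithmetic and evaluations of $f,\nabla f,c,\nabla c$.

## 3. Main results.

### 3.1. Penalty function.

Introduce the minimum route costs $\lambda\in\mathbb R^{\mathsf N}$ and the excess costs $s\in\mathbb R^n$. Write $w=(y,h,s,\lambda)\in\mathbb R^q$, where $q=d+2n+\mathsf N$, and define
$$\Omega=\{w:\ y\in\mathcal C,\ h\ge0,\ s\ge0,\ h\circ s=0\},$$
$$G(w)=\begin{pmatrix}s+E^\top\lambda-c(h,y)\\ M(Eh-\mathbf 1)\end{pmatrix},\qquad \hat z=\begin{pmatrix}z\\0\end{pmatrix}.$$
Problem (1) is equivalent to minimizing $f$ over $w\in\Omega$ subject to $G(w)=\hat z$.

Projection onto $\Omega$ is explicit. It clips $y$, keeps $\lambda$, and maps each pair $(h_k,s_k)$ to $((h_k)_+,0)$ if $h_k\ge s_k$ and to $(0,(s_k)_+)$ otherwise.

For a noise vector $\zeta$, the algorithm uses the smooth function
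$$\Psi_\zeta(w)=f(h,y)+P\sqrt{\|G(w)-\hat\zeta\|^2+\omega^2}.$$

The parameters are as follows. We have not optimized them.
$$M=10Ln,\qquad \Gamma=13Ln^2,\qquad P=\frac{36nL^2}{\mu},\qquad \epsilon_0=\frac{\epsilon}{P},\qquad A=\frac{100\,dnP^2}{\epsilon},$$
$$J=2+\lceil\log_2d\rceil,\qquad \kappa=\Big\lceil\frac{600J\Gamma q^4A^2}{\sigma p}\Big\rceil,\qquad K=\kappa^3,\qquad R=\Big\lceil\frac{9JLK}{\sigma p}\Big\rceil .$$
These numbers and their reciprocals are at most $\Theta^{O(1)}$. For $0\le j\le J$, put
$$\rho_j=\sigma K^{-j},\qquad\theta_j=P\sqrt n\,\rho_j,\qquad\omega=\rho_J^2,\qquad \ell=3P\Gamma^2/\omega .$$
The *level-$j$ cubes* are the half-open cubes of side $\rho_j$ that tile $[0,\sigma)^n$.

### 3.2. Algorithm.

A call to the following procedure returns a point labeled *stationary*, a point labeled *descent*, or *fail*.

> **Procedure** $\mathrm{Search}(j,w,\zeta)$
>
> **If $j=J$,** repeat the step
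> $$w^+=\mathrm{Proj}_\Omega\big(w-\tfrac1{2\ell}\nabla\Psi_\zeta(w)\big).$$
> If $3\ell\|w^+-w\|\le\epsilon_0$, return $(w^+,\textit{stationary})$. Otherwise, if $\Psi_\zeta$ has fallen by at least $4\theta_J$ during this call, return $(w^+,\textit{descent})$. Otherwise set $w\leftarrow w^+$ and continue.
>
> **If $j<J$,** let $Q$ be the level-$(j+1)$ cube containing $\zeta$, and draw $T$ uniformly from $[R]$.
>
> 1. Perform $T-1$ *rehearsals*. In each, draw $\zeta'$ uniformly from $Q$ and run $\mathrm{Search}(j+1,w,\zeta')$. If it returns $(w',\textit{descent})$, set $w\leftarrow w'$, and otherwise ignore its result. If $j\ge1$, return $(w,\textit{descent})$ as soon as $w$ has been replaced $2K$ times.
> 2. Run $\mathrm{Search}(j+1,w,\zeta)$. If the result is labeled *stationary*, return it. Otherwise return *fail*.

Start with $\mathrm{Search}(0,w^0,z)$. We say that the search *succeeds* if this call returns a point $w^*$ labeled stationary. The true noise $z$ is handed down only through Step 2, so at most one call at each level receives it. Let $w^j$ be the starting point of that call at level $j$.

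The *bounds* of a coordinate are $0$ and $1$ for $y$, and $0$ for $h$ and $s$. Coordinates of $\lambda$ have no bounds. Define
$$I_j=\{i\in[q]:\ w^j_i\text{ is at distance more than }4A\rho_j\text{ from its bounds}\},\qquad D^j=\nabla G(w^j).$$

> **Algorithm 1** (projected gradient descent with multiscale resampling)
>
> 1. Set $w^0=(0,h^0,0,0)$ for any fixed $h^0\in\mathcal H$, and run $\mathrm{Search}(0,w^0,z)$. Report failure if it does not succeed.
> 2. Put $D=D^J_{I_J}$. Report failure unless $DD^\top\succeq\kappa^{-2J}\,\mathrm{Id}$.
> 3. Starting from $x^0=w^*$, update only the coordinates in $I_J$:
> $$x^{t+1}_{I_J}=x^t_{I_J}-D^\top(DD^\top)^{-1}\big(G(x^t)-\hat z\big).$$
> Output the design block $y^t$ of $x^t$.

The algorithm never calls a traffic assignment solver.

### 3.3. Convergence rates.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $z$ be uniform on $[0,\sigma)^n$.*

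(a) *Algorithm 1 takes at most $\Theta^{O(\log 2d)}$ projected gradient steps.*

(b) *It reports failure with probability at most $p$, over $z$ and its own random draws.*

(c) *Whenever it does not report failure, there is a design $\bar y\in\mathcal C$ such that $\|y^t-\bar y\|\le2^{-t}$ for all $t$ and*
$$F_z(y)\ge F_z(\bar y)-\epsilon\|y-\bar y\|\qquad\text{for all }y\in\mathcal C\text{ with }\|y-\bar y\|\le r,\tag{2}$$
*where $r=\epsilon_0/(P\ell)\ge\Theta^{-O(\log 2d)}$. In particular, $\bar y$ is $\epsilon$-B-stationary. If $c$ is affine, then $y^1=\bar y$.*

**Theorem 2.** *Assume* (U1), (U2), (L1), (L2), *and only $v^\top\nabla_hc\,v\ge0$ in place of* (L3). *Let the route costs be $c(h,y)+z'\circ h+z$, with $z,z'$ independent and uniform on $[0,\sigma)^n$. With probability at least $1-p$, Algorithm 1, run with suitable parameters, produces iterates with $\|y^t-\bar y\|\le2^{-t}$, where $\bar y$ is $\epsilon$-B-stationary for the perturbed problem. It takes at most $(2ndL/\sigma\epsilon p)^{O(\log2d)}$ projected gradient steps.*

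The next statement, in the spirit of [15, 18], shows that the noise cannot be dropped.

**Proposition 1.** *For $z=0$ and $\epsilon=1/(2\sqrt d)$, it is NP-hard to find a design within distance $1/8$ of an $\epsilon$-B-stationary point. This holds with $f$ linear, $c$ affine, $\nabla_hc=\mathrm{Id}$, and $L$ polynomial in $n$.*

Theorem 1 is a complexity result, and its constants are too large for direct use. We do not know whether the exponent $O(\log 2d)$ can be replaced by a constant.

## 4. Example applications.

### 4.1. Routing game (lower-level problem).

Let $\Delta$ be the demand-weighted route–link incidence matrix, so that the link flows are $\Delta^\top h$. With link travel times $\mathsf t_a$,
$$c(h,y)=\Delta\,\mathsf t(\Delta^\top h,y),\qquad\nabla_hc=\Delta\operatorname{diag}(\mathsf t_a')\,\Delta^\top .$$
Smooth nondecreasing travel times satisfy the lower-level hypotheses of Theorem 2. Theorem 1 applies, for example, when each route also has a private link whose slope is bounded away from zero. The perturbation can be read as uncertainty in the travel time of such a link. Noise placed only on shared links is not covered.

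### 4.2. Application 1: network design.

In the capacity expansion model of [6],
$$\mathsf t_a(x_a,y)=\mathsf A_a+\mathsf B_a\Big(\frac{x_a}{\mathsf K_a+y_a}\Big)^4,\qquad\mathsf K_a>0,$$
the expansions lie in a box, and $f$ is total travel time plus a quadratic investment cost. Theorem 2 applies. Its exponent is logarithmic in the number of expandable links.

### 4.3. Application 2: congestion pricing.

Bounded tolls on $d$ selected links enter $c$ linearly, and $f$ is total travel time. Either theorem applies under its monotonicity hypothesis. With affine travel times, one correction step gives the $\epsilon$-B-stationary toll vector exactly.

## 5. Proofs.

Section 5.1 states two consequences of strong monotonicity. Section 5.2 shows that the search usually succeeds and returns a nearly feasible, nearly stationary point. Section 5.3 shows that this point is usually nondegenerate. Section 5.4 makes it exactly feasible, and Section 5.5 combines these results.

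All points below lie in the convex set $\mathcal W=\{w:(h,y)\in\mathcal K\}$. On this set, $\|\nabla G\|\le1+\sqrt n+L+M\sqrt n\le\Gamma$, and $\nabla G$ is $L$-Lipschitz. The choice of $\kappa$ gives
$$2LA\rho_j\le\kappa^{-j-1},\qquad 10n\Gamma A\rho_j\le\frac1{2n}\qquad(j\ge1).\tag{3}$$

### 5.1. Lower-level problem.

**Lemma 1.** (a) *Close a set $S$ of routes, leaving each population at least one, and let $h^S_z(y)$ be the resulting equilibrium. For all $y,y'\in\mathcal C$ and $z,\tilde z\in\mathbb R^n$,*
$$\|h^S_z(y)-h^S_{\tilde z}(y')\|\le\big(L\|y-y'\|+\|z-\tilde z\|\big)/\mu .$$

(b) *For each $y\in\mathcal C$, exactly one point $w_z(y)\in\Omega$ has design block $y$ and satisfies $G=\hat z$. The map $y\mapsto w_z(y)$ is $P/4$-Lipschitz.*

For $\pi\in\mathbb R^{n+\mathsf N}$, write $\pi=(\pi',\pi'')$ according to the two blocks of $G$. Superscripts $h,s,\lambda$ denote blocks of a vector in $\mathbb R^q$.

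**Lemma 2.** *Let $w\in\mathcal W$ and $\nu\in\mathbb R^q$. Suppose that $\langle\nu^h,\nu^s\rangle\ge0$ and that every population has a route $k$ with $\nu^h_k=0$. Then for every $\pi$,*
$$\|\pi\|\le\frac{P}{4L}\,\|\nabla G(w)^\top\pi+\nu\| .$$

*Proof of Lemmas 1 and 2.* See Appendix A. ∎

### 5.2. Behavior of the search.

Call $\mathrm{Search}(j,w,\zeta)$ *admissible* if $w\in\Omega\cap\mathcal W$ and $\Psi_{\zeta'}(w)\le\Psi_{\zeta'}(w^0)$ for every $\zeta'$ in the level-$j$ cube of $\zeta$. The initial call is admissible.

**Lemma 3.** *An admissible level-$j$ call has the following properties.*

(a) *Its subcalls are admissible. All its points satisfy $\|Eh-\mathbf 1\|\le1/2$, so each population has a route with $h_k\ge1/(2n)$.*

(b) *If $j<J$, it replaces $w$ at most $3LK/\sigma$ times, regardless of the number of rehearsals.*

(c) *If $j\ge1$ and it returns a point, that point is within $A\rho_j$ of its starting point.*

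(d) *If $j=J$, it takes at most $1+72\ell\theta_J/\epsilon_0^2$ steps.*

*Proof of Lemma 3.* See Appendix B. ∎

**Lemma 4.** *If the search succeeds, there are $\pi$ and $\nu$ with $\|\pi\|\le P$ such that*
$$\|\nabla f(w^*)+\nabla G(w^*)^\top\pi+\nu\|\le\epsilon_0,\qquad\langle\nu,w-w^*\rangle\le\ell\|w-w^*\|^2\quad\forall w\in\Omega.\tag{4}$$
*Moreover, $\|G(w^*)-\hat z\|\le\omega$, and for $j\in[J]$,*
$$\|w^j-w^*\|\le A\rho_j,\qquad\|G(w^j)-\hat z\|\le2\Gamma A\rho_j.\tag{5}$$

*Proof of Lemma 4.* Let $w^-$ be the iterate before $w^*$. Put
$$\nu=2\ell(w^--w^*)-\nabla\Psi_z(w^-),\qquad\pi=\frac{P\,(G(w^*)-\hat z)}{\sqrt{\|G(w^*)-\hat z\|^2+\omega^2}} .$$
The point $w^*$ is a nearest point of $\Omega$ to $w^*+\nu/(2\ell)$. Expanding the squared distances gives the second inequality in (4).

The gradient of $\Psi_z$ is $\ell$-Lipschitz (Appendix B), and $\nabla\Psi_z(w^*)=\nabla f(w^*)+\nabla G(w^*)^\top\pi$. Hence $\|\nabla\Psi_z(w^*)+\nu\|\le3\ell\|w^*-w^-\|\le\epsilon_0$.

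Now vary one coordinate of $w^*$ at a time in (4). This gives $\nu^h_k=0$ if $h^*_k>0$, $\nu^s_k=0$ if $s^*_k>0$, and $\nu^h_k,\nu^s_k\le0$ if $h_k^*=s_k^*=0$. With Lemma 3(a), the hypotheses of Lemma 2 hold, so
$$\|\pi\|\le\frac P{4L}(L+\epsilon_0)\le\frac P2 .$$
By the formula for $\pi$, this forces $\|G(w^*)-\hat z\|\le\omega$.

Finally, every call that receives the true noise returns $w^*$. Thus (5) follows from Lemma 3(c) and $\|\nabla G\|\le\Gamma$. ∎

Generate all the algorithm's draws from a sequence $\xi$ of independent uniform variables, independent of $z$. Let $Q_j$ be the level-$j$ cube containing $z$.

**Lemma 5.** (a) *Whether the true noise reaches level $j$, and the point $w^j$ if it does, are determined by $(\xi,Q_j)$. Given $(\xi,Q_j)$, the vector $z$ is uniform on $Q_j$.*

(b) *The search succeeds with probability at least $1-p/3$.*

*Proof of Lemma 5.* (a) Before handing $z$ to level $j$, the algorithm has used it only to identify $Q_1,\dots,Q_j$. All these cubes are determined by $Q_j$.

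(b) Let $\varphi_j$ be the supremum of the failure probability of an admissible level-$j$ call, with a fixed starting point and with noise uniform on a fixed level-$j$ cube. Then $\varphi_J=0$.

For $j<J$, condition on the cube $Q$ used by the call. Its own noise is then uniform on $Q$, exactly like the rehearsal noise. Consider a run with $R$ rehearsals, independent of $T$, with the same update and stopping rules. The subcall in Step 2 has the same law as rehearsal number $T$ of this run.

By Lemma 3(b), at most $3LK/\sigma$ of the $R$ rehearsals return descent. Hence Step 2 is reached and its subcall returns descent with probability at most $3LK/(\sigma R)\le p/(3J)$. It is reached and its subcall fails with probability at most $\varphi_{j+1}$. Therefore $\varphi_j\le\varphi_{j+1}+p/(3J)$, and $\varphi_0\le p/3$. A level-$0$ call never returns descent, so it succeeds unless it fails. ∎

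### 5.3. Decay of degeneracy.

Let $U_j\subseteq\mathbb R^{n+\mathsf N}$ be spanned by the eigenvectors of $D^j_{I_j}(D^j_{I_j})^\top$ whose eigenvalues are less than $\kappa^{-2j}$. Put $e_j=\dim U_j$. This number counts the directions in which $G$ is hard to move using only coordinates that are away from their bounds. The test in Step 2 of Algorithm 1 is exactly $e_J=0$.

**Lemma 6.** *The probability that the search succeeds and $e_1\ge2d$ is at most $p/3$.*

*Proof of Lemma 6.* See Appendix C. ∎

The next lemma is the core of the analysis. It replaces a union bound over all active sets by one over sets of only $e_j/2$ columns.

**Lemma 7** (halving). *For $j\in[J-1]$, the probability that the search succeeds and $e_{j+1}>\max\{0,(e_j-1)/2\}$ is at most $p/(3J)$.*

*Proof of Lemma 7.* Suppose the search succeeds. By (5) and (3),
$$\|w^{j+1}-w^j\|\le2A\rho_j,\qquad I_j\subseteq I_{j+1},\qquad\|D^{j+1}-D^j\|\le\kappa^{-j-1}.\tag{6}$$
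If $e_j=0$, then $\|(D^{j+1}_{I_{j+1}})^\top\pi\|\ge(\kappa^{-j}-\kappa^{-j-1})\|\pi\|$ for all $\pi$, so $e_{j+1}=0$.

Assume now that $e=e_j\ge1$. Let $\Pi$ be the orthogonal projector onto $U_j$, and put
$$m=\lfloor e/2\rfloor,\qquad\tau=6\Gamma/\kappa\le1,\qquad X=\Pi D^j_{I_{j+1}} .$$

**Step 1: if $X$ has at least $m+1$ singular values that are $\ge\tau$, then $e_{j+1}\le(e-1)/2$.**

In this case there is a subspace $U'\subseteq U_j$ of dimension $m+1$ on which $\|(D^j_{I_{j+1}})^\top\pi\|\ge\tau\|\pi\|$. Take $\pi=\pi_1+\pi_2$ with $\pi_1\perp U_j$ and $\pi_2\in U'$. Put $a=\|(D^j_{I_{j+1}})^\top\pi\|$.

Since $I_j\subseteq I_{j+1}$ and $U_j$ is a spectral subspace, $a\ge\kappa^{-j}\|\pi_1\|$. Also $\tau\|\pi_2\|\le a+\Gamma\|\pi_1\|$. Therefore
$$\|\pi\|\le\frac{3\Gamma\kappa^j}{\tau}\,a=\frac{\kappa^{j+1}}2\,a .$$
By (6), $\|(D^{j+1}_{I_{j+1}})^\top\pi\|\ge\kappa^{-j-1}\|\pi\|$ on $U_j^\perp\oplus U'$. The Courant–Fischer theorem gives $e_{j+1}\le e-m-1\le(e-1)/2$.

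**Step 2: otherwise, $\hat z$ is close to one of a short list of affine subspaces.**

Let $\tilde w$ be $w^j$ with each coordinate outside $I_j$ moved to its nearest bound. Put
$$o=G(w^j)+D^j(\tilde w-w^j),\qquad u=w^{j+1}-\tilde w .$$
Every coordinate satisfies $|u_i|\le6A\rho_j$. If $i\notin I_{j+1}$, then $i\notin I_j$, and $w^j_i$ and $w_i^{j+1}$ are near the same bound because $10A\rho_j<1$. Hence $|u_i|\le4A\rho_{j+1}$ for these coordinates.

Apply Taylor's formula at $w^j$, and use (5) and $\rho_j^2\le\rho_{j+1}$:
$$\big\|\hat z-o-D^j_{I_{j+1}}u_{I_{j+1}}\big\|\le2\Gamma A\rho_{j+1}+2LA^2\rho_j^2+4\Gamma\sqrt q\,A\rho_{j+1}\le8\Gamma qA^2\rho_{j+1}.\tag{7}$$

Suppose $X$ has at most $m$ singular values that are $\ge\tau$. Write $X=X'+Y$ with $\operatorname{rank}X'\le m$ and $\|Y\|\le\tau$. Among the column bases of $X'$, choose one of maximal volume, with index set $S$. By Cramer's rule, every column of $X'$ is a combination of these columns with coefficients in $[-1,1]$. So every column of $X$ is within $(m+1)\tau\le q\tau$ of the range of $\Pi D^j_S$.

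Enlarge $S$ to exactly $m$ elements of $[q]$. Since $\|u\|_1\le6qA\rho_j$, inequality (7) gives
$$\operatorname{dist}\big(\Pi(\hat z-o),\ \operatorname{range}\Pi D^j_S\big)\le\gamma\rho_j,\qquad\gamma=\frac{44\Gamma q^2A^2}{\kappa}.\tag{8}$$

**Step 3: it is unlikely that any $S$ satisfies (8).**

Condition only on $(\xi,Q_j)$, and not on success. By Lemma 5(a), the objects $o$, $\Pi$, $D^j$ and $e$ are fixed, while $z$ is uniform on $Q_j$.

The noise enters only the first block of $\hat z$, so we check that $U_j$ is visible in that block. By Lemma 3(a) and (3), each population has a flow coordinate in $I_j$. For $\pi\in U_j$, the corresponding entries of $(D^j_{I_j})^\top\pi$ give
$$M\|\pi''\|\le L\|\pi'\|+\kappa^{-j}\|\pi\| .$$
Thus $\|\pi''\|\le\|\pi\|/5$ and $\|\pi'\|\ge\|\pi\|/2$.

Fix $S$ and put $m'=e-m\ge\max\{m,1\}$. Choose a matrix $V$ whose $m'$ orthonormal columns lie in $U_j$ and are orthogonal to the range of $\Pi D^j_S$. Inequality (8) implies
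$$\|V^\top(\hat z-o)\|\le\gamma\rho_j .$$
The first $n$ rows of $V$ form a matrix with smallest singular value at least $1/2$. By the Cauchy–Binet formula, some $m'$ of these rows have determinant at least $(2\sqrt n)^{-m'}$ in absolute value.

Condition on the other coordinates of $z$ and change variables. The probability of (8) is at most
$$\frac{(2\gamma\rho_j)^{m'}(2\sqrt n)^{m'}}{\rho_j^{m'}}=(4\gamma\sqrt n)^{m'} .$$
There are at most $q^m\le q^{m'}$ sets $S$. The choice of $\kappa$ gives $4\gamma q^2\le p/(3J)$. The total probability is therefore at most $(4\gamma q^2)^{m'}\le p/(3J)$. ∎

### 5.4. Correction to an exact equilibrium.

**Lemma 8.** *If the search succeeds and $e_J=0$, then the conclusions of Theorem 1(c) hold.*

*Proof of Lemma 8.* **Convergence.** We have $\|D^\top(DD^\top)^{-1}\|\le\kappa^J$. Within distance $\rho_J$ of $w^*$, inequalities (5) and (3) give $\|\nabla G-D^J\|\le\kappa^{-J-1}$. While the iterates stay in this ball, each correction therefore at least halves the residual.

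The initial residual is at most $\omega$. By induction, step $t$ has length at most $2^{-t}\kappa^J\omega$, and the total length is at most $2\kappa^J\omega\le\rho_J$. So the iterates stay in the ball and converge to a point $\bar w$ with
$$G(\bar w)=\hat z,\qquad\|x^t-\bar w\|\le2^{-t}\rho_J .$$
If $c$ is affine, the first correction is exact.

Only coordinates in $I_J$ move, and at $w^*$ they are more than $3A\rho_J$ from their bounds. If one member of a pair $(h_k,s_k)$ is in $I_J$, the other is outside $I_J$ and is zero at $w^*$. Thus all iterates lie in $\Omega$, and they lie in $\mathcal W$ by Lemma 3(a). Hence $\bar w=w_z(\bar y)$, where $\bar y$ is the design block of $\bar w$.

**Local optimality.** Take $\pi,\nu$ from Lemma 4, and let $\mathcal L=f+\langle\pi,G-\hat z\rangle$. Its gradient is $2LP$-Lipschitz, so
$$\|\nabla\mathcal L(\bar w)+\nu\|\le\epsilon_0+2LP\rho_J\le2\epsilon_0 .$$
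Let $y\in\mathcal C$ with $\|y-\bar y\|\le r$, and put $v=w_z(y)-\bar w$. By Lemma 1(b),
$$\|v\|\le\tfrac P4\|y-\bar y\|\le\epsilon_0/\ell\le\rho_J .$$

We claim that $w^*+v\in\Omega$. This point agrees with $w_z(y)\in\Omega$ outside $I_J$. On $I_J$, both points are strictly inside their bounds. The claim follows, and (4) gives $\langle\nu,v\rangle\le\ell\|v\|^2$.

Since $\mathcal L=f$ at feasible points and $LP\le\ell$,
$$\begin{aligned}F_z(y)-F_z(\bar y)&\ge\langle\nabla\mathcal L(\bar w),v\rangle-LP\|v\|^2\\&\ge-2\epsilon_0\|v\|-2\ell\|v\|^2\ \ge\ -4\epsilon_0\|v\|\ \ge\ -\epsilon\|y-\bar y\|.\qquad∎\end{aligned}$$

### 5.5. Proof of Theorems 1 and 2.

*Proof of Theorem 1.* There are at most $R^J$ calls at level $J$. By Lemma 3(d), the total number of steps is at most
$$R^J\big(1+72\ell\theta_J/\epsilon_0^2\big)\le\Theta^{O(J)} .$$
This proves (a). The same parameter bounds give $r\ge\Theta^{-O(J)}$.

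By Lemmas 5–7, with probability at least $1-p$ the search succeeds, $e_1+1\le2d$, and
$$e_{j+1}+1\le\max\{1,(e_j+1)/2\}\qquad\text{for all }j\in[J-1].$$
Since $2^{J-1}\ge2d$, it follows that $e_J=0$. This proves (b). Part (c) is Lemma 8. ∎

*Proof of Theorem 2.* With probability at least $1-p/2$, every $z'_k$ is at least $\mu:=\sigma p/(2n)$. Condition on such a $z'$. The map $c(h,y)+z'\circ h$ satisfies Assumption 2 with this $\mu$ and with $L+2n$ in place of $L$. The vector $z$ is still uniform. Apply Theorem 1 with these constants and failure probability $p/2$. ∎

Proposition 1 is proved in Appendix D.

## Appendices.

### Appendix A. Proofs for the lower-level problem.

*Proof of Lemma 1.* (a) Denote the two equilibria by $h$ and $\tilde h$. Adding their variational inequalities and using (L3) gives
$$\mu\|h-\tilde h\|^2\le\big(L\|y-y'\|+\|z-\tilde z\|\big)\|h-\tilde h\| .$$

(b) Feasibility forces $h=h_z(y)$. It also forces $\lambda_i$ to be the minimum of $c_k+z_k$ over the routes of population $i$, and $s=c+z-E^\top\lambda$. These formulas define a feasible point.

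As functions of $y$, the flow $h$ is $L/\mu$-Lipschitz, $c$ and $\lambda$ are $2L^2/\mu$-Lipschitz, and $s$ is $2(1+\sqrt n)L^2/\mu$-Lipschitz. The constants for $y,h,s,\lambda$ sum to at most $8\sqrt nL^2/\mu\le P/4$. ∎

*Proof of Lemma 2.* Put $b=\nabla G(w)^\top\pi+\nu$, $H=\nabla_hc$ and $B=L\|\pi'\|+\|b\|$. Then
$$b^h=-H^\top\pi'+ME^\top\pi''+\nu^h,\qquad b^s=\pi'+\nu^s,\qquad b^\lambda=E\pi' .$$
In the first equation, select one route with $\nu^h_k=0$ from each population. This gives $M\|\pi''\|\le B$, and then $\|\nu^h\|\le(1+\sqrt n)B$.

Take the inner product of the first equation with $\pi'$. Using (L3) and $\langle\nu^h,\nu^s\rangle\ge0$,
$$\mu\|\pi'\|^2\le M\langle\pi'',b^\lambda\rangle+\langle\nu^h,b^s-\nu^s\rangle-\langle b^h,\pi'\rangle\le4\sqrt n\,B\|b\| .$$
Either $\|\pi'\|\le\|b\|$ or $B\le2L\|\pi'\|$. In both cases, $\|\pi'\|\le8\sqrt nL\|b\|/\mu$. Since $\|\pi''\|\le(\|\pi'\|+\|b\|)/10$,
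$$\|\pi\|\le9\sqrt nL\|b\|/\mu\le P\|b\|/(4L).\qquad∎$$

### Appendix B. Proof of Lemma 3.

**Sublevel sets.** For every $\zeta\in[0,\sigma)^n$, we have $\|G(w^0)-\hat\zeta\|\le L+\sqrt n$. Hence
$$\Psi_\zeta(w^0)+L\le2L+P(L+\sqrt n+1)\le5PL\sqrt n.\tag{9}$$
If $w\in\mathcal W$ and $\Psi_\zeta(w)\le\Psi_\zeta(w^0)$, then $f\ge-L$ gives $M\|Eh-\mathbf 1\|\le5L\sqrt n$. Thus $\|Eh-\mathbf 1\|\le1/2$.

**Level $J$.** On $\mathcal W$, the gradient of $\Psi_\zeta$ has norm at most $2P\Gamma$. Its Lipschitz constant is at most $L+PL+P\Gamma^2/\omega\le\ell$.

Let $w\in\Omega$ lie in the above sublevel set, and put $v=w^+-w$. Comparing $w^+$ with $w$ in the projection gives
$$\langle\nabla\Psi_\zeta(w),v\rangle+\ell\|v\|^2\le0 .$$
So $\|v\|\le2P\Gamma/\ell\le\omega$. Since $\sqrt n\,\omega\le1/2$, we have $w^+\in\mathcal W$, and smoothness yields
$$\Psi_\zeta(w^+)\le\Psi_\zeta(w)-\tfrac\ell2\|v\|^2 .$$
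All iterates therefore stay in the sublevel set.

A step that does not pass the stationarity test lowers $\Psi_\zeta$ by at least $\epsilon_0\|v\|/6\ge\epsilon_0^2/(18\ell)$. The steps before the last lower it by less than $4\theta_J$ in total. This proves (d), and bounds the length of the path by
$$24\theta_J/\epsilon_0+\omega\le25\theta_J/\epsilon_0 .$$

**Other levels.** We prove (a) by downward induction on $j$, together with two claims for $j\ge1$:

- A call returning descent lowers its own $\Psi_\zeta$ by at least $4\theta_j$.
- A call returning a point moves by at most $25\cdot2^{J-j}\theta_j/\epsilon_0$.

Both hold at level $J$. Consider a call at level $j<J$, with cube $Q$. Changing the noise within $Q$ changes $\Psi$ by at most $P\sqrt n\rho_{j+1}=\theta_{j+1}$. So each replacement of $w$ lowers $\Psi_{\zeta'}$ by at least $2\theta_{j+1}$, simultaneously for all $\zeta'\in Q$. In particular, all subcalls are admissible, which proves (a).

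For $j\ge1$, the $2K$ replacements lower $\Psi_\zeta$ by at least $4K\theta_{j+1}=4\theta_j$. Any returned point is reached through at most $2K$ displacements of subcalls. This proves both claims. Since $2^{J-1}\le4d$, part (c) follows.

Part (b) is immediate for $j\ge1$. For $j=0$, inequality (9) and $\Psi\ge-L$ bound the number of replacements by $5PL\sqrt n/(2\theta_1)\le3LK/\sigma$. ∎

### Appendix C. Proof of Lemma 6.

Suppose the search succeeds, and write $w^1=(y,h,s,\lambda)$. Let $S_1$ be the set of routes with $h_k\le4A\rho_1$ and $s_k\le4A\rho_1$. These routes are almost unused and almost shortest.

**Step 1: $e_1\le|S_1|$.** Take $\pi$ with $\pi'_k=0$ for all $k\in S_1$. Define $\nu$ to be zero on $I_1$ and equal to $-(D^1)^\top\pi$ elsewhere.

For $k\in S_1$, we have $\nu^s_k=-\pi'_k=0$. For any other route, one of its two coordinates is in $I_1$. Thus $\nu^h\circ\nu^s=0$. Each population also has a flow coordinate in $I_1$. Lemma 2 gives
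$$\|(D^1_{I_1})^\top\pi\|\ge(4L/P)\|\pi\|\ge\kappa^{-1}\|\pi\| .$$
This holds on a subspace of codimension $|S_1|$, so $e_1\le|S_1|$.

**Step 2: many near-ties restrict the noise.** Suppose $S\subseteq S_1$ has $2d$ elements. Set the flows in $S$ to zero, and restore $Eh=\mathbf 1$ by adjusting the largest flow of each population. These largest flows are at least $1/(2n)$ and are outside $S$. By (5) and (3), the resulting vector $\tilde h$ satisfies
$$\|\tilde h-h\|_1\le10n\Gamma A\rho_1\le1/(2n),\qquad\tilde h\in\mathcal H,\qquad\tilde h\circ s=0 .$$

Round $y$ down to a point $\tilde y$ of the grid $\rho_1\mathbb Z^d\cap\mathcal C$. Put
$$\tilde z=s+E^\top\lambda-c(\tilde h,\tilde y),\qquad\chi=13qL\Gamma A .$$
By (5), $\|\tilde z-z\|\le\chi\rho_1$. Moreover, $\tilde h=h^S_{\tilde z}(\tilde y)$, and $\lambda$ is the vector of minimum costs in that game.

Let $h^S=h^S_z(\tilde y)$, and let $\lambda^S$ be its vector of minimum costs over the open routes. Lemma 1(a) gives
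$$\|\tilde h-h^S\|\le\chi\rho_1/\mu,\qquad\|\lambda-\lambda^S\|_\infty\le2L\chi\rho_1/\mu .$$
For each route $k\in S$, belonging to population $i(k)$, it follows that
$$\big|z_k-\lambda^S_{i(k)}+c_k(h^S,\tilde y)\big|\le5L\chi\rho_1/\mu.\tag{10}$$

**Step 3: union bound.** For fixed $S$ and $\tilde y$, the vectors $h^S$ and $\lambda^S$ do not depend on $(z_k)_{k\in S}$. So (10) holds for all $k\in S$ with probability at most $(10L\chi/(\mu K))^{2d}$.

There are at most $n^{2d}$ sets $S$ and $(2K/\sigma)^d$ grid points. The total probability is at most
$$\Big(\frac{200\,n^2L^2\chi^2}{\mu^2\sigma K}\Big)^{d}\le\Big(\frac{q^2\Gamma^2A^3}{3\sigma K}\Big)^d\le\frac p3 .\qquad∎$$

### Appendix D. Proof of Proposition 1.

Take a 3-CNF formula on $d-1$ variables, with distinct variables in each clause. Write $y=(a,v)\in[0,1]\times[0,1]^{d-1}$. Give a positive literal the value $v_i$ and a negative literal the value $a-v_i$. Define
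$$\delta(y)=\sum_i\operatorname{dist}(v_i,\{0,a\})=\sum_i\big[v_i-(2v_i-a)_++2(v_i-a)_+\big],$$
$$W(y)=\delta(y)+\sum_{\text{clauses}}\big(a/2-\text{sum of its literals}\big)_+,\qquad F_0(y)=-a+8W(y).$$

**Realization.** Each positive part has the form $\phi(y)_+$, where $\phi$ is linear and $|\phi|\le4$ on $\mathcal C$. Introduce a two-route population with costs $h_1+3$ and $h_2+2+\phi(y)/2$. Its equilibrium has $h_1=\phi(y)_+/4$. Thus $F_0$ has the form (1), with $f$ linear, $c$ affine, $\nabla_hc=\mathrm{Id}$, and $L$ polynomial in $n$.

**Stationary points.** Suppose the formula has a satisfying assignment $b^\circ$. Then $F_0(t,tb^\circ)=-t$, so the origin is not $\epsilon$-B-stationary.

Let $y\ne0$ be $\epsilon$-B-stationary. Set $b_i=1$ if $v_i>a/2$, and $b_i=0$ otherwise. The function $F_0$ is positively homogeneous, so moving toward the origin shows that
$$F_0(y)\le\epsilon\|y\|\le\epsilon(\sqrt d\,a+\delta)\le(a+W)/2 .$$
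Hence $\delta\le W\le a/5$, and $a>0$. A clause violated by $b$ would have literal sum at most $\delta$, which would give $W\ge a/2$. So $b$ satisfies the formula.

Moving in the direction $(1,b)$ keeps $\delta$ constant and all clause terms zero. It decreases $F_0$ at rate at least $1/\sqrt d>\epsilon$ per unit length. This direction must therefore be infeasible, so some coordinate of $y$ equals $1$. It follows that $a\ge5/6$ and
$$|v_i-a/2|\ge3a/10\ge1/4\qquad\text{for all }i.$$
Every design within $1/8$ of $y$ thus rounds to the same satisfying assignment. Rounding the output of an algorithm for this task and checking the formula decides 3-SAT. ∎
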